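# Posted Pricing with (Biased) Offline Data: Minimax Regret under Every Data-Processing Drift Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Lyu study bandits whose offline and online mean rewards differ by at most $V$. They pay regret $VT$ for this bias, and they ask what happens under other measures of drift. We answer this question for their lead application, posted pricing with an arbitrary valuation distribution. For every drift constraint that is preserved by data processing, we determine the cost of the drift up to universal constants. This covers all $f$-divergence balls, contamination in either direction, and overlapping customer populations. The measure of drift changes the exponent of the regret. For $\varepsilon\ge T^{-1/2}$, and until the purely online rate is reached, total variation $\varepsilon$ costs $\varepsilon T$ and KL divergence $\varepsilon^2$ costs $\varepsilon^{1/2}T^{3/4}$. An $\varepsilon$ fraction of customers who only join, or only leave, costs $\varepsilon^{1/3}T^{2/3}$. On grids of at most $T^{1/3}$ prices, such constraints can therefore improve the bound of Cheung and Lyu by a factor $T^{1/9}$, and by no more, up to logarithms.

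## 1 Introduction

A seller who enters a new market often holds data from an old one. Cheung and Lyu [6] model this as a $K$-armed bandit with horizon $T$, in which the decision maker (DM) knows a bound $V$ on the shift of every mean reward. With $n$ offline samples per arm, their policy MIN-UCB has regret

$$
\min\Big\{\sqrt{KT},\ \frac{T}{\sqrt{n+T/K}}+VT\Big\} \tag{1}
$$

up to logarithmic factors. They prove a matching lower bound for unrelated Gaussian arms [6, Theorems 4 and 5].

Their first application is posted pricing, where the old and new customer groups largely overlap [6, Section 2.2]. Such an overlap implies a bound $V$, but it carries more information, because one valuation distribution determines the rewards of all prices. The Gaussian lower bound does not tell us what this information is worth. The concluding section of [6] leaves other drift metrics open.

### 1.1 Research Intuitions and Main Contributions

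We study the following question.

> *(Q) If the seller knows in what sense the two markets are close, what replaces $VT$ in (1)?*

To hide a revenue peak of height $\Delta$, nature moves mass of order $\Delta$ from just below a price to just above it. If densities can change only by a factor $1\pm\lambda$, this takes a region of mass $\Delta/\lambda$. There are then about $\lambda/\Delta$ hiding places, and searching them takes $\lambda/\Delta^3$ rounds. This suggests the regret

$$
\psi_T(\lambda)=\min\{\lambda T,\ \lambda^{1/3}T^{2/3}\}.
$$

We show that these perturbations determine the answer in general.

**A Tight Characterization.** For every drift class $\mathcal C$ that is closed under data processing, $VT$ is replaced by

$$
\Phi_T(\mathcal C)=\inf_{0<\lambda\le 1/2}\big\{\psi_T(\lambda)+T\,V_{\mathcal C}(\lambda)\big\}. \tag{2}
$$

Here $V_{\mathcal C}(\lambda)$, defined in Section 2.1, is the drift that remains after a $\lambda$ fraction of arrivals, or of departures, has been accounted for. The table gives the order of $\Phi_T$ in several cases. Both $\Phi_T$ and the entries are to be capped at $T^{2/3}$.

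| Constraint on the drift | Cost of the drift |
|---|---|
| Total variation at most $\varepsilon$ | $\varepsilon T$ |
| KL, $\chi^2$ or squared Hellinger at most $\varepsilon^2$ | $\min\{\varepsilon T,\ \varepsilon^{1/2}T^{3/4}\}$ |
| Density ratio within $\varepsilon$ of 1 in $L^q$, $1<q<\infty$ | $\min\{\varepsilon T,\ \varepsilon^{\frac{q}{3q-2}}T^{\frac{2q-1}{3q-2}}\}$ |
| A fraction $\varepsilon$ only joins, or only leaves | $\min\{\varepsilon T,\ \varepsilon^{1/3}T^{2/3}\}$ |
| A fraction $\alpha$ leaves and a fraction $\beta$ joins | $\min\{\alpha,\beta\}T+\psi_T(\max\{\alpha,\beta\})$ |

**The Limit of Improvement.** For $K\le T^{1/3}$, expression (1) exceeds the minimax regret of any such class by at most a factor $O(T^{1/9})$. This factor is attained. When a $T^{-1/3}$ fraction of the customers is new, (1) can be of order $T^{2/3}$ while the minimax regret is of order $T^{5/9}$.

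**Technical Novelty.**

1. The lower bound converts any pair of markets with large remaining drift into a full family of hard pricing instances.
2. The upper bound uses the fact that two numbers suffice to locate a near-optimal price. Our policy enumerates one of them and learns the other from its own revenue. Errors in the learned number contract between epochs, which avoids logarithmic losses.

### 1.2 Key Insights and Managerial Implications

Firstly, arrivals alone and departures alone are cheap, while replacement of customers is expensive. Only the smaller of the two flows is charged at the linear rate in (1).

Secondly, the type of drift matters only when there is time to experiment. For $T\le\varepsilon^{-2}$, every row of the table with drift of size $\varepsilon$ costs order $\varepsilon T$. The rows separate at longer horizons.

### 1.3 Related Works

**Online Learning with Offline Data.** Besides [6], recent work treats unbiased data [13], combinatorial bandits [15] and directional bias in linear bandits [7]. Pricing with offline data is studied for linear demand in [5], and with a bound on the parameter shift in [14]. We make no parametric assumption.

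**Pricing under Distribution Shift.** Besbes, Ma and Mouchtaki [3] are the closest to our question. They show that the drift metric matters when there is no online phase: the pricing loss is $\Theta(\varepsilon)$ under Kolmogorov drift and $\Theta(\sqrt\varepsilon)$ under Wasserstein drift. The separations in our table arise only through online learning.

**Pricing without Distribution Shift.** The online rate $T^{2/3}$ is due to Kleinberg and Leighton [9]. Paes Leme et al. [12] compare valuation samples with pricing queries, and Jin et al. [8] study how the two substitute for each other. The sampling terms in Theorem 1 belong to this line of work. Our contribution is the drift term, together with the fact that the two terms add.

**Techniques.** Our hard instances perturb an equal-revenue distribution as in [9], and we analyze them by the averaging argument of [2]. Lemma 3 is an explicit case of Blackwell's comparison of two-point experiments [4]. Lemma 5 uses offset symmetrization [10].

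### 1.4 Notation

For a distribution $G$ on $[0,1]$, the demand at price $a$ is $d_G(a)=G([a,1])$ and the revenue is $\mu_G(a)=a\,d_G(a)$. Both are upper semicontinuous in $a$. We write $x_+=\max\{x,0\}$. The constants $c,C>0$ and those hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are universal unless stated otherwise.

## 2 Model: Posted Pricing with Offline Data

The price set is $\mathcal A=\{1/K,2/K,\dots,1\}$ with $K\ge16$, or $\mathcal A=[0,1]$, in which case we set $K=\infty$. An instance is a pair $(P,Q)$ of distributions on $[0,1]$, which govern the offline and online valuations.

In round $t$, the DM posts $A_t\in\mathcal A$ to a customer with a fresh valuation $U_t\sim Q$. The DM observes only $\mathbf 1\{U_t\ge A_t\}$ and earns $A_t\mathbf 1\{U_t\ge A_t\}$. With $\mu_*=\max_{a\in\mathcal A}\mu_Q(a)$, the regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu_*-\mu_Q(A_t)\big).
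$$

We consider three kinds of offline data. Each has a *sampling term* $S$.

- **Known market.** The DM knows $P$. Here $S=0$.
- **Purchase records.** $K$ is finite, and for each price $a$ the DM sees $n$ purchase indicators with mean $d_P(a)$, all independent. This is the model of [6] with equal sample sizes. Here $S=T\min\{n^{-1/2},(nK)^{-1/3}\}$.
- **Valuations.** The DM sees $n$ independent draws from $P$. Here $S=\min\{Tn^{-1/2},\,T^{3/4}n^{-1/4}\}$.

### 2.1 Auxiliary Input: Drift Classes and Valid Bias Pairs

A *drift class* $\mathcal C$ is a nonempty set of pairs $(P,Q)$ that is known to the DM. Its minimax regret is

$$
R_T(\mathcal C)=\inf_\pi\sup_{(P,Q)\in\mathcal C}\mathbb E[\mathrm{Reg}_T],
$$

where $\pi$ ranges over randomized non-anticipatory policies.

**Definition 1.** A drift class is *stable* if $(P,Q)\in\mathcal C$ implies $(PW,QW)\in\mathcal C$ for every Markov kernel $W$ on $[0,1]$.

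Every ball in a divergence that obeys the data-processing inequality is stable. Constant kernels show that a stable class contains all pairs $(G,G)$.

For $s\in\{+1,-1\}$, define the hockey-stick divergences and the *remaining drift* by

$$
h^s_\lambda(P,Q)=\sup_E\big\{s\,(P(E)-Q(E))-\lambda P(E)\big\},\qquad
V_{\mathcal C}(\lambda)=\sup_{(P,Q)\in\mathcal C}\ \min_{s=\pm1}h^s_\lambda(P,Q),
$$

where $E$ ranges over Borel sets. The function $V_{\mathcal C}$ is nonincreasing.

Our policy relies on the following extension of the bias bound in [6].

**Definition 2.** The pair $(\lambda,V)$ is *valid* for $(P,Q)$ if there are a sign $s$ and a distribution $G$ on $[0,1]$ such that

$$
\big|\mu_Q(a)-(1-s\lambda)\mu_P(a)-s\lambda\,\mu_G(a)\big|\le V\qquad\text{for all }a\in\mathcal A .
$$

The sign $+1$ describes arrivals and the sign $-1$ describes departures. Taking $G=P$ gives the condition of [6].

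**Lemma 1.** *For $\lambda\in(0,1/2]$, the pair $(\lambda,V_{\mathcal C}(\lambda))$ is valid for every $(P,Q)\in\mathcal C$.*

Lemma 1 is proved in Appendix A.1.

### 2.2 The Minimax Regret

**Theorem 1.** *For every stable class $\mathcal C$, every $T,n\ge1$ and each kind of offline data,*

$$
c\min\big\{\sqrt{KT},\,T^{2/3},\,\Phi_T(\mathcal C)+S\big\}\le R_T(\mathcal C)\le C\min\big\{\sqrt{KT},\,T^{2/3},\,\Phi_T(\mathcal C)+\kappa S\big\},
$$

*where $\kappa=\sqrt{\log K}$ for purchase records and $\kappa=1$ otherwise.*

The constants do not depend on $\mathcal C$, and the drift term carries no logarithm in any case. Section 3 proves the lower bound. The upper bound follows from Theorem 3 by choosing $\lambda$, as shown in Appendix B.

## 3 A Regret Lower Bound for Every Stable Class

We first define the hard instances. For $\xi\in[0,1]$, let

$$
u(\xi)=\begin{cases}1,&\xi\le1/4,\\ 1/(4\xi),&1/4<\xi\le1/2,\\ 0,&\xi>1/2.\end{cases}
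$$

Let $\Gamma_0$ be the law of $u(\xi)$ for uniform $\xi$. Its demand is $d_0(a)=\min\{1/2,1/(4a)\}$ for $a>0$. Its revenue is at most $1/4$, with equality on $[1/2,1]$.

Fix an integer $M\ge2$ and $\theta\in(0,1/2]$. Set $b=1/(8M)$ and $c_i=1/4+(2i-1)b$ for $i=1,\dots,M$. Let $\Gamma_i$ be the law of $u(\xi)$ when $\xi$ has density $1+\theta$ on $(c_i-b,c_i)$, density $1-\theta$ on $(c_i,c_i+b)$, and density $1$ elsewhere. Since $u(\xi)\ge a$ exactly when $\xi\le d_0(a)$, the demand of $\Gamma_i$ is

$$
d_i(a)=d_0(a)+\theta\,\big(b-|d_0(a)-c_i|\big)_+. \tag{3}
$$

**Theorem 2.** *For every stable $\mathcal C$, we have $R_T(\mathcal C)\ge L/12288$, where $L=\min\{\sqrt{KT},T^{2/3},\Phi_T(\mathcal C)+S\}$.*

The proof uses two lemmas. The first shows that the peak in (3) is hard to find.

**Lemma 2.** *Suppose that $M\le K/8$ and $T\theta^2\le M^3$. In each of the following families, indexed by $i=1,\dots,M$, every policy has expected regret at least $T\theta/(256M)$ on some member.*

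*(a) The pairs $(\Gamma_0,\Gamma_i)$, with any kind of offline data.*

*(b) The pairs $(\Gamma_i,\Gamma_i)$, with valuations and $n\theta^2\le M$, or with purchase records and $nK\theta^2\le M^3$.*

The second shows that one pair with enough drift in both directions generates the whole family (a).

**Lemma 3.** *If $\min_s h^s_\theta(P,Q)>\theta/M$, then for each $i$ there is a kernel $W$ with $PW=\Gamma_0$ and $QW=\Gamma_i$.*

### 3.1 Proof for Theorem 2

*Proof of Lemma 2.* The sets $B_i=\{a\in\mathcal A:|d_0(a)-c_i|<b\}$ are disjoint. The function $d_0$ is 1-Lipschitz on $(0,1]$, and some price lies within $1/(2K)\le b/2$ of $1/(4c_i)$. This price exceeds $1/2$, so by (3) its revenue under $\Gamma_i$ is at least $1/4+\theta b/4$. Hence every price outside $B_i$ loses at least $\theta/(32M)$.

On $B_i$ we have $d_i\in[1/4,1/2]$. One purchase indicator at $a\in B_i$ therefore has divergence

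$$
\mathrm{kl}\big(d_0(a),d_i(a)\big)\le\frac{(\theta b)^2}{d_i(a)(1-d_i(a))}\le\frac{\theta^2}{12M^2}.
$$

Outside $B_i$ the divergence is zero. One valuation has divergence

$$
\mathrm{KL}(\Gamma_0,\Gamma_i)\le-b\log(1-\theta^2)\le\frac{\theta^2}{6M}.
$$

Let $\mathbb P_i$ be the law of the offline data and the online trajectory on the $i$th member of the family, and let $\mathbb P_0$ be the law on $(\Gamma_0,\Gamma_0)$. Let $N_i$ count the rounds with $A_t\in B_i$, so that $\sum_iN_i\le T$.

Apply the chain rule to $M^{-1}\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)$. The online rounds contribute at most $T\theta^2/(12M^3)\le1/12$. The offline data contribute zero in (a). In (b) they contribute at most $n\theta^2/(6M)$ for valuations and $nK\theta^2/(12M^3)$ for records. The average divergence is thus at most $1/4$.

The inequalities of Pinsker and Jensen now give

$$
\frac1M\sum_i\frac{\mathbb E_i[N_i]}{T}\le\frac1M+\sqrt{\frac18}\le\frac78 .
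$$

On some member, the policy spends at least $T/8$ rounds outside $B_i$ in expectation. ∎

*Proof of Lemma 3.* For each sign $s$, choose a set $E_s$ with

$$
g_s:=s\big(P(E_s)-Q(E_s)\big)>\theta P(E_s)+\theta/M,
$$

and define

$$
\varphi_s(z)=b+\frac{\theta b}{g_s}\big(\mathbf 1\{z\in E_s\}-P(E_s)\big).
$$

Since $g_s>\theta P(E_s)$, we have $\varphi_s\ge0$. Since $g_s>\theta/M$, we have $\varphi_s\le b+Mb\le1/4$. The mean of $\varphi_s$ is $b$ under $P$ and $(1-s\theta)b$ under $Q$.

Given $z$, the kernel draws $\xi$ uniformly from $(c_i,c_i+b)$ with probability $\varphi_{+1}(z)$, from $(c_i-b,c_i)$ with probability $\varphi_{-1}(z)$, and from the rest of $[0,1]$ otherwise. It outputs $u(\xi)$. Under $P$ the variable $\xi$ is uniform, and under $Q$ it has the density that defines $\Gamma_i$. ∎

*Proof of Theorem 2.* Assume $L>0$ and put $x=L/(16T)$. Let $N=\max\{T,nK\}$ if the data are purchase records and $S\ge8Tx$. Let $N=T$ otherwise. The definitions of $L$ and $S$ give

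$$
x\le1/16,\qquad Nx^2\le K/64,\qquad Nx^3\le1/512 .
$$

Choose $\theta=\max\{x,Nx^3\}$ and $M=\lceil2\theta/x\rceil$. Then $\theta\le1/2$ and

$$
2\le M\le3\theta/x,\qquad M\le\max\{2,K/32+1\}\le K/8,\qquad N\theta^2\le(\theta/x)^3\le M^3 .
$$

**Case 1: $S<8Tx$.** Here $\Phi_T(\mathcal C)\ge8Tx$. Also $N=T$, which gives $\psi_T(\theta)\le Tx$. By (2), $V_{\mathcal C}(\theta)\ge7x>\theta/M$. Lemma 3 and stability place every pair $(\Gamma_0,\Gamma_i)$ in $\mathcal C$, so Lemma 2(a) applies.

**Case 2: $S\ge8Tx$.** All pairs $(\Gamma_i,\Gamma_i)$ lie in $\mathcal C$. For records, $nK\theta^2\le N\theta^2\le M^3$. For valuations, the case condition gives $nx^2\le1$ and $nTx^4\le1$. Thus $n\theta x\le1$ and $n\theta^2\le\theta/x\le M$. So Lemma 2(b) applies.

In both cases the regret is at least $T\theta/(256M)\ge Tx/768=L/12288$. ∎

## 4 MENU-MOSS: Leverage Offline Data with a Valid Bias Pair

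The policy takes $\lambda\in(0,1/2]$ and an upper semicontinuous estimate $\hat d:\mathcal A\to[0,1]$ of $d_P$, computed from the offline data. It does not need $V$, $T$, $s$ or $G$. In this section, $\mathcal A$ may be any nonempty compact subset of $[0,1]$.

We use MOSS as a subroutine. With $N$ arms, rewards in $[0,1]$ and a known horizon $t$, its expected regret is at most $49\sqrt{Nt}$ [1]. This bound is trivial when $N=1$ or $t\le N$.

To explain the design, suppose that $\hat d=d_P$, $V=0$ and $s=+1$. Then $d_Q=(1-2\lambda)\hat d+D$, where $D$ is nonincreasing with values in $[0,2\lambda]$. Let $a_*$ be optimal, and consider the smallest price at which $a[(1-2\lambda)\hat d(a)+D(a_*)]$ reaches $\mu_*$. This price is at most $a_*$, so $D$ is at least $D(a_*)$ there, and the price is optimal too.

It therefore suffices to know $D(a_*)$ and $\mu_*$. Enumerating both would produce too many prices. The policy enumerates the first and estimates the second from its past revenue.

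Formally, let

$$
f_{s,\ell}(a)=a\big[(1-2s\lambda)\hat d(a)+\ell\big].
$$

The set $\{a\in\mathcal A:f_{s,\ell}(a)\ge v\}$ is compact. When it is nonempty, let $p(s,\ell,v)$ be its smallest element for $s=+1$ and its largest element for $s=-1$. Let $\hat a$ maximize $a\hat d(a)$, and put $r_j=2^{-j}\lambda$. The *menu* for a revenue estimate $\hat v$ is

$$
\mathcal M_k(\hat v)=\{\hat a\}\cup\big\{p(s,\ ir_j,\ \hat v+i'r_j):\ s=\pm1,\ 0\le j\le k,\ |i|\le4\cdot2^j,\ |i'|\le17\big\},
$$

where $i,i',j$ are integers and undefined prices are omitted. Its size is at most

$$
1+70\sum_{j\le k}(8\cdot2^j+1)\le1260\cdot2^k .
$$

> **Algorithm 1: Policy MENU-MOSS**
>
> 1. Post $\hat a$ for $t_0=\lceil\lambda^{-2}\rceil$ rounds. Set $\hat v_0=0$.
> 2. In epoch $k=0,1,2,\dots$, run a fresh copy of MOSS on $\mathcal M_k(\hat v_k)$ for $t_k=8^kt_0$ rounds. Let $\hat v_{k+1}$ be the average revenue earned in this epoch.

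### 4.1 Instance-Independent Regret Bound

Let $\eta=\sup_{a\in\mathcal A}|\hat d(a)-d_P(a)|$.

**Theorem 3.** *If $(\lambda,V)$ is valid, then for every $T$ the policy MENU-MOSS satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le C\big(\psi_T(\lambda)+VT+T\,\mathbb E[\eta]\big).
$$

*If $\hat d$ is the empirical demand of $n$ valuations, then $\mathbb E[\eta]$ can be replaced by $1/(\lambda n)$.*

For the analysis, fix $s$ and $G$ from Definition 2 and an optimal price $a_*$. Define

$$
D(a)=s\lambda\big(d_P(a)+d_G(a)\big)+(1-2s\lambda)\big(d_P(a)-\hat d(a)\big). \tag{4}
$$

Validity then reads

$$
\big|\mu_Q(a)-f_{s,\ell}(a)-a\,(D(a)-\ell)\big|\le V\qquad\text{for all }a\in\mathcal A,\ \ell\in\mathbb R. \tag{5}
$$

The estimation error enters through the nonnegative variables

$$
Z_1=\sup\{D(a_*)-D(a):a\in\mathcal A,\ s(a_*-a)\ge0\},\qquad Z_2=2(\eta-\lambda)_+,\qquad Z=Z_1+3Z_2 .
$$

The main lemma says that the menu inherits only a quarter of the error in $\hat v$.

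**Lemma 4.** *For every realization of the offline data, every real $\hat v$ and every $k\ge0$,*

$$
\mu_*-\mu_Q(\hat a)\le4\lambda+2V+Z_2, \tag{6}
$$

$$
\mu_*-\max_{a\in\mathcal M_k(\hat v)}\mu_Q(a)\le\tfrac14|\hat v-\mu_*|+2r_k+3V+Z. \tag{7}
$$

**Lemma 5.** *We always have $Z\le10\eta$. For the empirical demand of $n$ valuations, $\mathbb E[Z]\le8/(\lambda n)$.*

Lemma 5 is proved in Appendix A.2.

### 4.2 Proof for Theorem 3

*Proof of Lemma 4.* Validity gives $|\mu_Q(a)-a\hat d(a)|\le V+\lambda+\eta$ for all $a$. So $\hat a$ loses at most $2V+2\lambda+2\eta$, which proves (6).

For (7), put $w=\mu_*-V-Z_2$ and $\delta=|\hat v-w|$. We find a menu price that loses at most

$$
\delta/4+2r_k+2V+Z_1+2Z_2 .
$$

This suffices, because $\delta\le|\hat v-\mu_*|+V+Z_2$.

**Case 1: $\delta>16\lambda$.** The price $\hat a$ works, by (6).

**Case 2: $\delta\le16\lambda$.** Let $j$ be the largest index in $\{0,\dots,k\}$ with $\delta\le16r_j$. Either $j=k$ or $\delta>8r_j$. In both situations,

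$$
2r_j\le\delta/4+2r_k .
$$

By (4), $|D(a_*)|\le2\lambda+2\eta\le4\lambda+Z_2$. Hence some $\ell=ir_j$ with $|i|\le4\cdot2^j$ satisfies

$$
|\ell-D(a_*)|\le r_j/2+Z_2 .
$$

Choose $v=\hat v+i'r_j$ in the interval $(w-3r_j/2,\ w-r_j/2]$. Then $|v-\hat v|\le17.5\,r_j$, so $|i'|\le17$.

Applying (5) at $a_*$ gives

$$
f_{s,\ell}(a_*)\ge\mu_*-V-r_j/2-Z_2\ge v .
$$

Thus $p=p(s,\ell,v)$ exists, belongs to the menu, and satisfies $s(a_*-p)\ge0$. It follows that $D(p)-\ell\ge-Z_1-r_j/2-Z_2$. Applying (5) at $p\in[0,1]$ gives

$$
\mu_Q(p)\ge v-Z_1-r_j/2-Z_2-V\ge\mu_*-2r_j-2V-Z_1-2Z_2 .
$$

This is the required bound. ∎

*Proof of Theorem 3.* Let the policy run indefinitely. Put $B=3V+\mathbb E[Z]$ and

$$
L_k=\mathbb E\Big[\mu_*-\max_{a\in\mathcal M_k(\hat v_k)}\mu_Q(a)\Big].
$$

Condition on the history before epoch $k$ and apply the MOSS bound. The expected regret per round of this epoch, denoted $g_k$, satisfies

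$$
g_k\le L_k+49\sqrt{1260\cdot2^k/t_k}\le L_k+1740\,r_k .
$$

The difference $\mu_*-\hat v_{k+1}$ is the average of the nonnegative losses in epoch $k$, plus an average of $t_k$ martingale differences bounded by one. Therefore

$$
\mathbb E|\hat v_{k+1}-\mu_*|\le g_k+t_k^{-1/2}\le L_k+1741\,r_k .
$$

Lemma 4 holds for every realization, so we may take expectations in it. This yields

$$
L_0\le4r_0+B,\qquad L_{k+1}\le L_k/4+437\,r_k+B .
$$

Since $r_{k+1}=r_k/2$, induction gives $L_k\le1750\,r_k+2B$. Hence $g_k\le3500\,r_k+2B$.

By (6), Step 1 contributes at most $\min\{T,t_0\}(4\lambda+B)$. This is $O(\psi_T(\lambda)+BT)$, because $t_0\le2\lambda^{-2}$ and $\min\{\lambda T,1/\lambda\}\le\psi_T(\lambda)$.

If $T>t_0$, let $k$ be the last epoch that starts by time $T$. Then $t_k\le8T$ and $\psi_T(\lambda)=\lambda^{1/3}T^{2/3}$. Losses are nonnegative, so completing epoch $k$ can only increase the regret. Summing geometric series,

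$$
\sum_{j\le k}t_jg_j=O(t_kr_k+Bt_k)=O\big(t_k^{2/3}t_0^{1/3}\lambda+BT\big)=O\big(\psi_T(\lambda)+BT\big).
$$

Lemma 5 bounds $\mathbb E[Z]$ and completes the proof. ∎

## 5 Applications: Drift Metrics and Overlapping Customer Groups

Since $\psi_T$ increases and $V_{\mathcal C}$ does not, every $\lambda\in(0,1/2]$ satisfies

$$
\min\{\psi_T(\lambda),\,TV_{\mathcal C}(\lambda)\}\le\Phi_T(\mathcal C)\le\psi_T(\lambda)+TV_{\mathcal C}(\lambda). \tag{8}
$$

We use (8) to evaluate the drift term. The proofs for this section are in Appendix C.

### 5.1 The Largest Possible Improvement

**Corollary 1.** *Let $\mathcal C$ be stable, and let $\varepsilon$ be the smallest number such that $|\mu_P-\mu_Q|\le\varepsilon$ on $\mathcal A$ for all $(P,Q)\in\mathcal C$. Then*

$$
\tfrac12\psi_T(\varepsilon)\le\Phi_T(\mathcal C)\le\varepsilon T .
$$

*For purchase records and $K\le T^{1/3}$, expression (1) with $V=\varepsilon$ is at most $CT^{1/9}R_T(\mathcal C)$.*

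### 5.2 Divergence Balls

Let $f\ge0$ be convex with $f(1)=0$, and let $D_f(Q\|P)$ be the corresponding $f$-divergence. Put $F(\lambda)=f(1+\lambda)+f(1-\lambda)$.

**Corollary 2.** *Suppose that $F(\lambda)\asymp\lambda^q$ on $(0,1/2]$ for some $q\ge1$. Let $\mathcal C=\{D_f(Q\|P)\le\varepsilon^q\}$ with $0<\varepsilon\le1/4$. Then, with constants depending only on $f$,*

$$
\min\{T^{2/3},\Phi_T(\mathcal C)\}\asymp\min\Big\{T^{2/3},\ \varepsilon T,\ \varepsilon^{\frac q{3q-2}}T^{\frac{2q-1}{3q-2}}\Big\}.
$$

Total variation has $q=1$. The KL, $\chi^2$ and squared Hellinger divergences have $q=2$. The choice $f(t)=|t-1|^q$ gives the $L^q$ row of the table.

The class $\{|\mu_P-\mu_Q|\le\varepsilon\}$ used in [6] contains the total variation ball of radius $\varepsilon$. So the structure of pricing alone does not reduce the capped drift term in (1). Any gain comes from knowing the type of drift.

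### 5.3 Overlapping Customer Groups

For $\alpha,\beta\in[0,1/4]$, let $\mathcal O(\alpha,\beta)$ consist of the pairs

$$
P=(1-\alpha)H+\alpha H_1,\qquad Q=(1-\beta)H+\beta H_2 .
$$

The arbitrary distributions $H$, $H_1$ and $H_2$ describe the customers who stay, leave and join. This class is stable, since kernels preserve mixtures.

**Corollary 3.** *We have*

$$
\min\{T^{2/3},\Phi_T(\mathcal O(\alpha,\beta))\}\asymp\min\big\{T^{2/3},\ \min\{\alpha,\beta\}\,T+\psi_T(\max\{\alpha,\beta\})\big\}.
$$

For example, take purchase records with $n=T$ and $K=\lfloor T^{1/3}\rfloor$, and let $\varepsilon=T^{-1/3}$. The classes $\mathcal O(\varepsilon,\varepsilon)$, $\mathcal O(0,\varepsilon)$ and $\mathcal O(\varepsilon,0)$ all have smallest bias bound $\varepsilon$, so (1) is of order $T^{2/3}$ for each. Their minimax regrets are of order $T^{2/3}$, $T^{5/9}$ and $T^{5/9}$. The factor $T^{1/9}$ in Corollary 1 is therefore attained.

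## 6 Conclusion and Remarks

In posted pricing, the function $V_{\mathcal C}$ determines the cost of any stable drift constraint. A single policy with one parameter attains this cost whenever it is below the purely online rate.

Our results have three limits. The drift class must be known in order to choose $\lambda$. Wasserstein balls are not stable, so Theorem 1 does not cover them. For purchase records, we treat equal sample sizes and leave a factor $\sqrt{\log K}$ in the sampling term. A natural next question is pricing several substitutable products, where prices have no total order for the menu to exploit.

## Appendix A. Proofs for Auxiliary Lemmas

### A.1 Proof for Lemma 1

Choose $s$ with $h:=h^s_\lambda(P,Q)\le V_{\mathcal C}(\lambda)$. The signed measure $\nu=s[Q-(1-s\lambda)P]$ has total mass $\lambda$, and its negative part $\nu_-$ has mass $h$. So $G=\nu_+/(\lambda+h)$ is a distribution, and

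$$
\nu-\lambda G=hG-\nu_- .
$$

The right side is a difference of two measures of mass $h$, so its value on any set lies in $[-h,h]$. Evaluating it on $[a,1]$ and multiplying by $sa$ gives Definition 2. ∎

### A.2 Proof for Lemma 5

If $s(a_*-a)\ge0$, the first term of (4) makes a nonpositive contribution to $D(a_*)-D(a)$. Since $0\le1-2s\lambda\le2$, we get $Z_1\le4\eta$. Together with $Z_2\le2\eta$, this gives $Z\le10\eta$.

Now let $\hat P$ be the empirical law of valuations $X_1,\dots,X_n$. For $s(a_*-a)\ge0$, let $I_a=[\min\{a,a_*\},\max\{a,a_*\})$. These intervals are nested, and $d_H(a)-d_H(a_*)=sH(I_a)$ for every distribution $H$. Hence

$$
D(a_*)-D(a)=(s-2\lambda)\hat P(I_a)-(s-\lambda)P(I_a)-\lambda G(I_a).
$$

Drop the last term. Take an independent copy $X'_1,\dots,X'_n$ of the sample, and write $x_i=\mathbf 1\{X_i\in I_a\}$, $x_i'=\mathbf 1\{X_i'\in I_a\}$ and $\gamma=s-3\lambda/2$. Jensen's inequality gives

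$$
\mathbb E[Z_1]\le\frac1n\,\mathbb E\sup_a\sum_i\Big[\gamma(x_i-x_i')-\frac\lambda2(x_i+x_i')\Big].
$$

Swapping $X_i$ with $X_i'$ changes only the sign of $x_i-x_i'$. We may therefore multiply these differences by independent uniform signs $\sigma_i$. Splitting the supremum between the two samples gives

$$
\mathbb E[Z_1]\le\frac2n\,\mathbb E\sup_a\sum_i\Big(\gamma\sigma_i-\frac\lambda2\Big)x_i\le\frac2n\,\mathbb E\max_{0\le k\le n}Y_k,\qquad Y_k=\sum_{i\le k}\Big(\gamma\sigma_i-\frac\lambda2\Big).
$$

The last step holds because, given the sample, nested intervals select prefixes of one fixed ordering.

Since $\cosh y\le e^{y^2/2}$, the process $\exp(\lambda Y_k/\gamma^2)$ is a supermartingale that starts at one. Thus $\Pr(\max_kY_k\ge z)\le e^{-\lambda z/\gamma^2}$, and $\mathbb E\max_kY_k\le\gamma^2/\lambda$. With $|\gamma|\le7/4$, we obtain $\mathbb E[Z_1]\le49/(8\lambda n)$.

Finally, $Z_2\le\eta^2/(2\lambda)$. The inequality $\Pr(\eta>z)\le2e^{-2nz^2}$ of [11] gives $\mathbb E[\eta^2]\le1/n$. Altogether,

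$$
\mathbb E[Z]\le\frac{49/8+3/2}{\lambda n}\le\frac8{\lambda n}. \qquad ∎
$$

## Appendix B. Proof for the Upper Bound in Theorem 1

It suffices to attain each term of the minimum with some policy.

For finite $K$, MOSS on $\mathcal A$ has regret $O(\sqrt{KT})$. Next, cover $[0,1]$ by $\lceil T^{1/3}\rceil$ closed intervals of equal length, and keep the lowest available price in each. Lowering a price by $z$ loses at most $z$ in revenue, so MOSS on these prices has regret $O(T^{2/3})$.

For the third term, fix $\lambda\in(0,1/2]$. We attain regret $O(\psi_T(\lambda)+TV_{\mathcal C}(\lambda)+\kappa S)$ and then take the infimum over $\lambda$.

**Known market.** Apply Lemma 1 and Theorem 3 with $\hat d=d_P$.

**Valuations.** Put $\lambda_n=\max\{n^{-1/2},T^{1/4}n^{-3/4}\}$. Checking the cases $n\ge T$ and $n<T$ shows that

$$
\psi_T(\lambda_n)=\frac{T}{\lambda_nn}=S .
$$

If $\lambda_n>1/2$, then $S\ge T^{2/3}/2$ and the online bound suffices. Otherwise, run MENU-MOSS with parameter $\max\{\lambda,\lambda_n\}$. Lemma 1, Theorem 3 and the monotonicity of $V_{\mathcal C}$ give the bound.

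**Purchase records.** We pool neighbouring prices. Let $m=\lceil(K^2/n)^{1/3}\rceil\le K$ and

$$
\mathcal A'=\{(1+jm)/K:0\le j<\lfloor K/m\rfloor\}.
$$

Let $W$ map a valuation $z$ to $(z-J/K)_+$, with $J$ uniform on $\{0,\dots,m-1\}$. By stability, $(P',Q')=(PW,QW)$ lies in $\mathcal C$.

For $a\in\mathcal A'$, let $\hat d(a)$ be the average of the $nm$ records at the prices $a,a+1/K,\dots,a+(m-1)/K$. Its mean is $d_{P'}(a)$. Hoeffding's maximal inequality gives

$$
\mathbb E\max_{a\in\mathcal A'}|\hat d(a)-d_{P'}(a)|\le\sqrt{\frac{\log(2K)}{2nm}}=O(\kappa S/T).
$$

Run MENU-MOSS on $\mathcal A'$. When it requests $a$, post $a+J/K$ with a fresh $J$, and report reward $a$ if a sale occurs and zero otherwise. This simulates the market $Q'$ exactly, and the true revenue is at least the reported one.

It remains to compare the two benchmarks. Write the optimal price in $\mathcal A$ as $k/K$. If $k<m$, then $\mu_*\le(m-1)/K$. Otherwise, the block with $j=\lfloor k/m\rfloor-1$ lies at or below $k/K$, and its lowest price is at least $(k-2m+2)/K$. In both cases,

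$$
\max_{a\in\mathcal A'}\mu_{Q'}(a)\ge\mu_*-2(m-1)/K .
$$

The quantity $(m-1)/K$ is zero when $n\ge K^2$, and is at most $(nK)^{-1/3}=S/T$ otherwise. Lemma 1 and Theorem 3, applied to $(P',Q')$, finish the proof. ∎

## Appendix C. Proofs for the Applications

### C.1 Proof for Corollary 1

Revenues differ by at most the total variation distance. Conversely, the kernel $z\mapsto\mathbf 1\{z\in E\}$ produces a revenue difference of $|P(E)-Q(E)|$ at price 1. Hence $\varepsilon$ is the supremum of the total variation distance over $\mathcal C$, and

$$
\varepsilon-\lambda\le V_{\mathcal C}(\lambda)\le\varepsilon .
$$

Letting $\lambda\to0$ gives the upper bound on $\Phi_T$. For $\varepsilon>0$, taking $\lambda=\varepsilon/2$ in (8) gives the lower bound.

Now let $K\le T^{1/3}$, so that $\sqrt{KT}\le T^{2/3}$. If $n\ge K^2$, then $S=T/\sqrt n$. If $n<K^2$, then $S\ge T/K\ge\sqrt{KT}$. In both cases Theorem 2 gives

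$$
R_T(\mathcal C)\ge c\min\{\sqrt{KT},\ T/\sqrt n+\psi_T(\varepsilon)\}.
$$

Expression (1) is at most $\min\{\sqrt{KT},\ T/\sqrt n+\min\{\varepsilon T,T^{2/3}\}\}$. Finally,

$$
\min\{\varepsilon T,T^{2/3}\}\le\min\{\varepsilon T,\ (\varepsilon T)^{1/3}T^{4/9}\}\le T^{1/9}\psi_T(\varepsilon). \qquad ∎
$$

### C.2 Proof for Corollary 2

Convexity and nonnegativity give

$$
f(t)\ge\frac{f(1+\lambda)}\lambda\,(t-1-\lambda)_++\frac{f(1-\lambda)}\lambda\,(1-\lambda-t)_+ .
$$

Integrating, with the usual convention for the part of $Q$ singular to $P$, yields $D_f(Q\|P)\ge\lambda^{-1}F(\lambda)\min_sh^s_\lambda(P,Q)$. Hence $V_{\mathcal C}(\lambda)=O(\varepsilon^q\lambda^{1-q})$.

For $\varepsilon\le\lambda\le1/4$, put $y=\min\{1/2,\varepsilon^q/F(2\lambda)\}$ and consider the three-point laws

$$
P=(y,\ y,\ 1-2y),\qquad Q=\big((1+2\lambda)y,\ (1-2\lambda)y,\ 1-2y\big).
$$

This pair lies in $\mathcal C$ and has $h^{s}_\lambda=\lambda y$ for both signs. So $V_{\mathcal C}(\lambda)\asymp\varepsilon^q\lambda^{1-q}$ on $[\varepsilon,1/4]$.

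Let $\lambda_0\ge\varepsilon$ solve $\psi_T(\lambda)=T\varepsilon^q\lambda^{1-q}$. If $\varepsilon^2T\le1$, then $\lambda_0=\varepsilon$. Otherwise $\lambda_0^{q-2/3}=\varepsilon^qT^{1/3}$. In both cases,

$$
\psi_T(\lambda_0)=\min\Big\{\varepsilon T,\ \varepsilon^{\frac q{3q-2}}T^{\frac{2q-1}{3q-2}}\Big\}.
$$

If $\lambda_0\le1/4$, then (8) at $\lambda_0$ gives $\Phi_T\asymp\psi_T(\lambda_0)$. If $\lambda_0>1/4$, then $\psi_T(\lambda_0)\ge T^{2/3}/4$, and (8) at $1/4$ gives $\Phi_T=\Omega(T^{2/3})$. ∎

### C.3 Proof for Corollary 3

Let $\varepsilon=\max\{\alpha,\beta\}$. The case $\varepsilon=0$ is immediate, so assume $\varepsilon>0$. Every pair in the class and every set $E$ satisfy

$$
(1-\beta)P(E)-Q(E)\le(1-\beta)\big(P(E)-H(E)\big)\le\alpha,
$$

$$
Q(E)\le H(E)+\beta\le(1+2\alpha)P(E)+\beta .
$$

Thus $h^{+1}_{2\varepsilon}\le\alpha$ and $h^{-1}_{2\varepsilon}\le\beta$. Inequality (8) at $\lambda=2\varepsilon$ gives the upper bound.

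For the lower bound, the class contains the total variation ball of radius $\min\{\alpha,\beta\}$: take $H$ to be the normalized common part of $P$ and $Q$. Corollary 2 with $q=1$ then gives

$$
\Phi_T=\Omega\big(\min\{T^{2/3},\ \min\{\alpha,\beta\}T\}\big).
$$

The class also contains a pair whose revenues differ by $\varepsilon$ at price 1: give valuation 1 to the larger of the two moving groups, and valuation 0 to everyone else. Corollary 1 then gives $\Phi_T\ge\psi_T(\varepsilon)/2$. Combining the two bounds proves the claim. ∎
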